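# The complexity of learning non-separable preference relations over combinatorial domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deciding whether a set of pairwise comparisons over binary attributes fits some acyclic CP-net. Lang and Mengin distinguished weak, strong and implicative compatibility, proved that weak compatibility is NP-complete when the dependence graph has no edges, and left open the complexity for a given acyclic graph. We show that all three problems are then NEXP-complete. For weak and strong compatibility this holds already for graphs of depth one, and also when the learner may choose any acyclic graph. In both of these cases implicative compatibility is only NP-complete. When the depth and the number of parents are both bounded, weak and strong compatibility are $\Sigma_2^p$-complete.

## 1 Introduction

A system that recommends products often knows its user only through a list of past choices between two alternatives, each described by many attributes. To generalize from these choices it needs a model of preferences. CP-nets [1] are a standard one: a graph says on which attributes the preference over each attribute may depend, and tables give the local preferences. The first question in passive learning is whether any such model fits the data.

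A CP-net induces only a partial order, so "fits" has several meanings. Lang and Mengin [2] proposed three. The net may imply all the examples (*implicative* compatibility), have one completion that contains them all (*strong* compatibility), or have, for each example, a completion that contains it (*weak* compatibility). Their main result is that weak compatibility is NP-complete for the graph without edges. For a given acyclic graph they obtained sufficient conditions, and suggested that the exact problems might lie beyond NP and coNP. The following example shows where the difficulty comes from.

*Example 1.* Let $X_1,\dots,X_n$ have no parents and prefer the value 1, and let $Y$ be a child of all of them. The comparison $(0,\dots,0,Y{=}1)\succ(1,\dots,1,Y{=}0)$ is consistent with the net if and only if all $2^n$ entries of the table of $Y$ prefer 1. The opposite comparison is implied as soon as one entry prefers 0. Thus a single consistency requirement can constrain exponentially many entries.

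The separable case was studied further by Lang and Mengin [3]. Dimopoulos, Michael and Athienitou [4] proved NP-hardness for learning acyclic nets that imply the examples, under several restrictions. Sample and query complexity are treated in [5–7]. We know of no earlier lower bound beyond NP- or coNP-hardness for the compatibility problems of acyclic nets. Nor do we know of an earlier proof that the implicative problem is in NP when the acyclic graph is unrestricted and has to be learnt.

We determine the exact complexity of the three problems, both when the graph is given and when it is not. Our NEXP lower bounds store an exponentially long truth assignment in the unknown tables. This idea has been used for Boolean networks with a given interaction graph [8, 9], for questions on fixed points and periodic behaviour. An acyclic network always converges to a unique fixed point, so here the assignment has to be checked through reachability instead.

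Section 2 defines the problems and states the classification. Section 3 deals with graphs of bounded depth, and Section 4 with implicative compatibility over an arbitrary given acyclic graph. In Section 5 the graph is learnt together with the tables.

## 2 The learning problem

### 2.1 Multiattribute domains and CP-nets

There are $n$ attributes, each with domain $\{0,1\}$. An *outcome* assigns a value to each attribute. When convenient, we identify it with the set of attributes that have value 1. A *CP-net* $\mathcal N$ over a directed graph $G$ has a table for each attribute $X$, giving the value that $X$ *prefers* for every assignment to its parents. As in [2], tables are complete and need not depend on every parent.

All graphs in this paper are acyclic. A *root* is an attribute without parents, and the *depth* of $G$ is the largest number of edges on a directed path. A net *respects* a linear order of the attributes if the parents of each attribute precede it.

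An *improving flip* changes one attribute to the value it prefers. We write $o\leadsto o'$ if a possibly empty sequence of improving flips leads from $o$ to $o'$. The positions in such a sequence are called *moments*. To *raise* an attribute is to flip it to 1, and to *lower* it is to flip it to 0.

In an acyclic net no improving sequence visits an outcome twice [1]. The net therefore induces a strict partial order: $x\succ_{\mathcal N}y$ if $x\ne y$ and $y\leadsto x$. A *completion* is a linear order containing $\succ_{\mathcal N}$.

**Observation 1.** *Consider an improving sequence.*

- *(a) If a set $U$ of attributes contains the parents of all its members, the flips of $U$ form an improving sequence of the net restricted to $U$. Hence $U$ never returns to an assignment it has left.*
- *(b) Between two flips of an attribute, one of its parents flips.*

### 2.2 Three compatibility problems

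An *example* is a pair of distinct outcomes, written $x\succ y$. The three notions of [2] can be expressed in terms of flips.

**Definition 1.** *A set of examples $\mathcal E$ is*

- implied *by $\mathcal N$ if $y\leadsto x$ for every example $x\succ y$;*
- weakly consistent *with $\mathcal N$ if $x\leadsto y$ for no example $x\succ y$;*
- strongly consistent *with $\mathcal N$ if some completion contains $\mathcal E$. Equivalently, the improving flips and the arcs $y\to x$, for $x\succ y$ in $\mathcal E$, together form no cycle.*

*It is* implicatively, weakly *or* strongly compatible *with a class of nets if the corresponding condition holds for some net in the class.*

Each of implication, strong consistency and weak consistency entails the next. A *swap* is an example $x\succ y$ whose outcomes differ on a single attribute $X$. In all three senses it says exactly that $X$ prefers, at $x$, the value it has in $x$. A swap thus *fixes* one table entry, and $2^k$ swaps fix the table of an attribute with $k$ parents.

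The input consists of $\mathcal E$ and of what is known about the structure. The tables are not part of it. Completeness is with respect to polynomial-time many-one reductions.

**Theorem 1.** *Fix $d\ge1$ and $k\ge6$. Deciding compatibility is complete for the following classes.*

| | Admissible nets | weak | strong | implicative |
|---|---|---|---|---|
| 1 | over a given graph of depth $\le d$ and indegree $\le k$ | $\Sigma_2^p$ | $\Sigma_2^p$ | NP |
| 2 | over a given graph of depth $\le d$ | NEXP | NEXP | NP |
| 3 | over a given acyclic graph | NEXP | NEXP | NEXP |
| 4 | respecting a given order | NEXP | NEXP | NP |
| 5 | all acyclic nets | NEXP | NEXP | NP |

All these problems are in NEXP: guess the net, which has at most $n2^{n-1}$ table entries, and check Definition 1 on the explicit graph of outcomes. The other claims are proved in Sections 3 to 5.

**Corollary 1.** *The problems marked NEXP belong neither to NP nor to coNP.*

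*Proof:* The nondeterministic time hierarchy theorem gives NP $\neq$ NEXP [10]. If NEXP were contained in coNP, we would have NP $\subseteq$ coNP, hence NP = coNP = NEXP. ■

In particular, the exact polynomial-time translation into satisfiability found in [2] for separable nets cannot be extended to graphs of depth one. This conclusion needs no complexity assumption.

### 2.3 Two transformations of sets of examples

The first transformation turns weak consistency into strong consistency. Given $\mathcal E=\{x_i\succ y_i: 1\le i\le m\}$, add $m$ attributes called *tags*. Let $t_i$ give value 1 to the $i$-th tag only, and let $\mathcal E^+=\{x_it_i\succ y_it_i:1\le i\le m\}$.

**Lemma 1.** *If $\mathcal E$ is weakly consistent with $\mathcal N$, then $\mathcal E^+$ is strongly consistent with $\mathcal N$ extended by isolated tags that prefer 1. Conversely, if $\mathcal E^+$ is weakly consistent with a net in which no tag is a parent of an old attribute, then $\mathcal E$ is weakly consistent with its restriction to the old attributes.*

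*Proof:* In the extended net, neither a flip nor an example arc lowers a tag. The tags are thus constant on any simple cycle, which therefore contains at most one example arc. Flips alone form no cycle, so it contains exactly one. This gives $x_i\leadsto y_i$ for some $i$, a contradiction. For the converse, $x_i\leadsto y_i$ in the restriction would give $x_it_i\leadsto y_it_i$. ■

The second transformation imposes an order. It uses the familiar fact that two swaps can reveal a parent (see, e.g., [6]).

**Lemma 2.** *For each of the three notions, the problem in line 4 of Theorem 1 reduces to the problem in line 5.*

*Proof:* Let the order be $X_1,\dots,X_n$. Add attributes $X_{-1},X_0$ and replace each example $x\succ y$ by $00x\succ00y$. For $0\le j\le n$ and $b\in\{0,1\}$, add a swap saying that $X_j$ prefers $b$ when $X_{j-1}=b$. In this swap the other attributes are 0, except that $X_{-1}=1$ if $j\ge1$.

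In a net $\mathcal N'$ satisfying these swaps, $X_{j-1}$ is a parent of $X_j$ for all $j$. By acyclicity, $\mathcal N'$ respects the order $X_{-1},\dots,X_n$. Setting $X_{-1}=X_0=0$ in its tables gives a net $\mathcal N$ respecting the original order.

By Observation 1(a), $00o\leadsto00o'$ in $\mathcal N'$ if and only if $o\leadsto o'$ in $\mathcal N$. Likewise $(X_{-1},X_0)$ is constant on any cycle of flips and example arcs, because the arcs of the added swaps are themselves flips. So, in each of the three senses, $\mathcal N'$ fits the new examples if and only if $\mathcal N$ fits the old ones.

Finally, every $\mathcal N$ respecting the order arises in this way. Let $X_{-1}$ prefer 1 and let $X_0$ prefer the value of $X_{-1}$. For $j\geq1$, let $X_j$ follow $\mathcal N$ if $X_{-1}=0$, and prefer the value of $X_{j-1}$ otherwise. ■

## 3 Learning over a fixed structure of bounded depth

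Both reductions in this section represent a Boolean variable by two roots, as in the NP-hardness proof for dominance in [1]. We call the variable $w$ a *wire* and the two roots $R_w^0,R_w^1$ its *rails*. The wire *shows* $b$ if $R_w^b=1$ and $R_w^{1-b}=0$.

**Observation 2.** *If both rails prefer 1, a wire shows at most one value during an improving sequence, and the moments at which it does so form an interval.*

### 3.1 Short sequences and small tables

**Proposition 1.** *For graphs of depth at most $d$, implicative compatibility is NP-complete. If moreover the indegree is at most $k$, it remains NP-complete, and weak and strong compatibility are $\Sigma_2^p$-complete.*

*Proof:* We start with membership. If the longest path ending at $X$ has $t$ edges, then $X$ flips at most $n^t$ times in an improving sequence. This follows by induction from Observation 1(b), since $1+(n-1)n^{t-1}\le n^t$. So improving sequences have at most $n^{d+1}$ flips.

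For implicative compatibility, guess a sequence for each example and check that no two flips require opposite values of the same table entry. For the other two problems, with bounded indegree, guess all the tables. A violation of weak consistency is a short sequence. A violation of strong consistency is a simple cycle, which uses each example arc at most once and is therefore also of polynomial length.

For hardness, take a formula $\exists\boldsymbol p\,\forall\boldsymbol q\,\neg\varphi$ with $\varphi$ in 3CNF. Deciding its truth is $\Sigma_2^p$-complete [11]. Make each variable a wire whose rails prefer 1, and add the following attributes.

- Each clause $C$ has an attribute $K_C$, whose parents are the rails of the variables of $C$. It prefers 1 exactly when these variables show values satisfying $C$.
- Each existential variable $p$ has attributes $K_{p,0},K_{p,1}$, whose parents are the rails of $p$. The entry $h_{p,b}$ of $K_{p,b}$ for both rails equal to 0 is left free. Elsewhere $K_{p,b}$ prefers 1 exactly when $p$ shows $1-b$.

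The graph has depth one and indegree at most six. Fix all specified entries by swaps. Add the examples $\{K_{p,0},K_{p,1}\}\succ\emptyset$, each of which is consistent exactly when $h_{p,0}=1$ or $h_{p,1}=1$. Finally add $\boldsymbol0\succ\boldsymbol1$, where $\boldsymbol0$ and $\boldsymbol1$ are the constant outcomes.

We claim that $\boldsymbol0\leadsto\boldsymbol1$ if and only if $\varphi$ has a model $\beta$ with $h_{p,\beta(p)}=1$ for every existential $p$. Given $\beta$, raise the $K_{p,\beta(p)}$, then the rails showing $\beta$, then the other non-roots, then the other rails. Conversely, given a sequence, let $\beta(w)$ be the value shown by $w$, or any value if none is shown. Each $K_C$ is raised, so $\beta$ satisfies $\varphi$. Each $K_{p,\beta(p)}$ is raised although $p$ never shows $1-\beta(p)$, so $h_{p,\beta(p)}=1$.

Hence the examples are weakly compatible exactly when some assignment to $\boldsymbol p$ extends to no model of $\varphi$. Lemma 1 transfers this to strong compatibility. With no existential variables, and with $\boldsymbol1\succ\boldsymbol0$ in place of $\boldsymbol0\succ\boldsymbol1$, the examples are implicatively compatible exactly when $\varphi$ is satisfiable. ■

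### 3.2 Weak and strong consistency with large tables

An instance of *Succinct 3SAT* is a Boolean circuit $D$ of fan-in at most two. It maps a clause index $c\in\{0,1\}^r$ to three addresses $a_i(c)\in\{0,1\}^\ell$ and three signs $s_i(c)\in\{0,1\}$, for $i=1,2,3$. Given $\alpha:\{0,1\}^\ell\to\{0,1\}$, *literal $i$ of $c$ is true* if $\alpha(a_i(c))=s_i(c)$. The instance is *satisfiable* if some $\alpha$ makes a literal of every clause true. This problem is NEXP-complete [12]; for this form of it, see [13, Theorem 1].

We translate $D$ into a graph $G_D$, an order and a set of examples $\mathcal E_D$.

**Roots.** Let $W$ contain one wire for each input and each gate of $D$, and let $A$ be a list of $\ell$ further wires. Their sets of rails are $R_W$ and $R_A$. The roots are these rails and two attributes $I,O$. An assignment to the roots is *inner* if $I=1$ and $O=0$. We use two families of inner assignments:

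- in $P(c)$, the wires of $W$ show the computation of $D$ on $c$, and all rails of $A$ are 0;
- in $Q(a)$, all rails of $W$ are 1, and the wires of $A$ show $a$.

**Wide attributes.** Five attributes $Y_1,Y_2,Y_3,Z_0,Z_1$ have all the roots as parents. The intended meaning of $Y_i$ preferring 1 at $P(c)$ is that literal $i$ of $c$ is false. That of $Z_b$ preferring 1 at $Q(a)$ is that $\alpha(a)=b$.

**Tests.** For each condition below there is an attribute, called a *test*, whose parents are the at most six roots that the condition mentions.

- $\mathrm{early}(w)$, for $w\in W\cup A$: the wire $w$ shows a value and $I=0$.
- $\mathrm{late}(w)$, for $w\in W\cup A$: the wire $w$ shows a value and $O=1$.
- $\mathrm{gate}(w)$, for a gate $w$: the wire $w$ and its inputs show values that agree with the gate.
- $\mathrm{sign}(i,b)$: the output wire for $s_i$ shows $b$.
- $\mathrm{eq}(i,j)$, for $1\le j\le\ell$: the $j$-th output wire for $a_i$ and the $j$-th wire of $A$ show the same value.

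**Order.** The roots come first, followed by $Y_1,Y_2,Y_3,Z_0,Z_1$. Then come the late tests, then the gate, sign and eq tests, and last the early tests.

**Examples.** With outcomes written as sets, $\mathcal E_D$ consists of the following.

- **(E1)** For each root $R$: $\ \{R\}\succ\{\text{roots preceding }R\}$.
- **(E2)** For each test $K$, each subset $u$ of its parents that satisfies its condition, and each set $v$ of wide attributes:
$$u\cup v\cup\{K\}\ \succ\ u\cup v\cup\{\text{roots that are not parents of }K\}.$$
- **(E3)** $\emptyset\succ R_W\cup\{I,O,Y_1,Y_2,Y_3\}\cup\{\mathrm{early}(w),\mathrm{late}(w):w\in W\}\cup\{\text{all gate tests}\}$.
- **(E4)** $R_W\succ R_W\cup R_A\cup\{I,O,Z_0,Z_1\}\cup\{\mathrm{early}(w),\mathrm{late}(w):w\in A\}$.
- **(E5)** For each $i$ and $b$:
$$\{I,Y_i,Z_b\}\ \succ\ \{I\}\cup R_W\cup R_A\cup\{\mathrm{sign}(i,b),\mathrm{eq}(i,1),\dots,\mathrm{eq}(i,\ell)\}.$$

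The construction takes polynomial time, and $G_D$ has depth one.

**Proposition 2.** *If $D$ is satisfiable, then $\mathcal E_D$ is weakly consistent with a net over $G_D$. If $\mathcal E_D$ is weakly consistent with any net respecting the order, then $D$ is satisfiable.*

*Proof:* (First assertion.) Let $\alpha$ satisfy $D$. Let the roots prefer 1, and let each test prefer 1 exactly when its condition holds. The wide attributes prefer 0 at assignments that are not inner. At inner assignments they prefer 1, with two exceptions:

- $Y_i$ prefers 0 at $P(c)$ if literal $i$ of $c$ is true;
- $Z_b$ prefers 0 at $Q(a)$ if $\alpha(a)\ne b$.

Suppose that $x\leadsto y$ for an example $x\succ y$. Roots are never lowered, which excludes (E1). In (E2) the parents of $K$ stay constant, so $K$ cannot be lowered.

In (E3), every test listed is raised, so its condition holds at some moment. An inner moment comes after all moments with $I=0$ and before all moments with $O=1$. By Observation 2 and the early and late tests, each wire of $W$ shows a single value in the sequence, and shows it at every inner moment. By the gate tests, these values form the computation on some $c$. The rails of $A$ stay 0, so the roots equal $P(c)$ at every inner moment. Some literal $i$ of $c$ is true. Thus $Y_i$ never prefers 1 and cannot be raised.

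In (E4), the same argument gives an address $a$ such that the roots equal $Q(a)$ at every inner moment. Then $Z_{1-\alpha(a)}$ cannot be raised.

In (E5), all moments are inner. So $Y_i$ is lowered at some $P(c)$ with $\alpha(a_i(c))=s_i(c)$, and $Z_b$ is lowered at some $Q(a)$ with $\alpha(a)\neq b$. Each wire shows at most one value, so the sign and eq tests give $s_i(c)=b$ and $a_i(c)=a$. This is a contradiction.

(Second assertion.) Let $\mathcal N$ respect the order and be weakly consistent with $\mathcal E_D$. We keep the name "root" for the roots of $G_D$, although they may have parents in $\mathcal N$.

*Every root always prefers 1.* Otherwise let $R$ be the first root that prefers 0 at some set $z$ of earlier roots. From $\{R\}$, raise $z$, lower $R$, and raise the other earlier roots. This violates (E1).

*A test $K$ prefers 1 at every outcome $o$ where its condition holds and all preceding tests are 0.* Suppose not, and take the example (E2) whose $u$ and $v$ agree with $o$. From its left side, raise the other roots of $o$. The outcome now agrees with $o$ on all attributes preceding $K$. Lower $K$ and raise the remaining roots that are not parents of $K$ in $G_D$. This violates (E2).

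Consequently, a group of tests whose conditions hold can be raised in decreasing order, provided that all tests already raised come after the group. Tests are raised in this way below.

For a wide attribute $L$, let $h_L(z)$ be the value it prefers when the roots equal $z$ and the preceding wide attributes are 0. We prove three facts.

(i) *For every $c$, some $h_{Y_i}(P(c))$ is 0.* Otherwise, start from $\emptyset$. Raise the rails showing the computation on $c$, the early tests of $W$, and $I$. The roots now equal $P(c)$. Raise $Y_3,Y_2,Y_1$ in this order. Then raise the gate tests, $O$, the late tests of $W$, and the rest of $R_W$. This violates (E3).

(ii) *For every $a$, some $h_{Z_b}(Q(a))$ is 0.* Otherwise, start from $R_W$. Raise the rails of $A$ showing $a$, the early tests of $A$, and $I$. The roots now equal $Q(a)$. Raise $Z_1$, $Z_0$, $O$, the late tests of $A$, and the rest of $R_A$. This violates (E4).

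(iii) *If $h_{Y_i}(P(c))=0$, $a=a_i(c)$ and $b=s_i(c)$, then $h_{Z_b}(Q(a))=1$.* Otherwise, start from $\{I,Y_i,Z_b\}$. Raise the roots to $P(c)$ and lower $Y_i$. Raise the rails of $A$ showing $a$, and then the tests listed in (E5). Raise the rest of $R_W$, reaching $Q(a)$. Lower $Z_b$ and raise the rest of $R_A$. This violates (E5).

Put $\alpha(a)=h_{Z_1}(Q(a))$. By (ii), $h_{Z_b}(Q(a))=1$ implies $\alpha(a)=b$. By (i) and (iii), every clause has a true literal. ■

**Corollary 2.** *Weak and strong compatibility are NEXP-complete in lines 2 to 5 of Theorem 1. For a given graph, this holds even if it has depth one and all but five attributes have at most six parents.*

*Proof:* Apply Lemma 1, with the tags isolated in the graph and last in the order. If $D$ is satisfiable, $\mathcal E_D^+$ is strongly consistent with a net over this graph. Otherwise it is not even weakly consistent with a net respecting the order. This proves lines 2 to 4, and Lemma 2 gives line 5. ■

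## 4 Learning a CP-net that implies the examples over a fixed acyclic structure

An implied example constrains only the entries used by one improving sequence. To check exponentially many clauses, we have to force that sequence to visit all of them.

**Proposition 3.** *Implicative compatibility with a given acyclic graph is NEXP-complete, even if all examples but one are swaps.*

The proof relies on a counting device, which we describe first.

Let $\psi_0,\dots,\psi_{q-1}$, with $q\in\{2,3\}$, be mutually exclusive conditions on existing attributes. A *layer* over them consists of $3q$ new attributes $B_{a,j}$, with $a$ taken modulo 3 and $j$ modulo $q$. Their parents are the attributes mentioned by the conditions, and $B_{a,j}$ prefers 1 exactly when $\psi_j$ holds. The layer is *in state $a$* if $B_{a,0},\dots,B_{a,q-1}$ are 1 and its other attributes are 0. Its three states are again mutually exclusive conditions.

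A *monitor of height $t$* for two mutually exclusive conditions $\varphi_0,\varphi_1$ has layers $0,\dots,t$. Layer 0 is over $\varphi_0,\varphi_1$, and each further layer is over the three states of the previous one. The monitor is *initial* if all layers are in state 0, and *final* if each layer $i$ is in state $2^{t-i}\bmod3$.

We say that $\varphi_0,\varphi_1$ *alternate $s$ times* in a sequence if they hold alternately at some $s+1$ increasing moments.

**Lemma 3.** *Add a monitor of height $t$ to a net.*

- *(a) If an improving sequence takes the monitor from initial to final, then $\varphi_0,\varphi_1$ alternate $2^t$ times in it.*
- *(b) If they alternate $2^t$ times in an improving sequence of the old net, then improving flips can be inserted that take the monitor from initial to final.*

*Proof:* (a) A *switch* of a family of exclusive conditions is a pair of moments at which different conditions hold, with none holding strictly in between.

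Consider a switch of a layer into state $a$. Between its two moments every $B_{a,j}$ is raised, so every $\psi_j$ holds somewhere in this interval. The interval therefore contains at least $q-1$ switches of the $\psi_j$. The intervals of distinct switches of the layer share at most an endpoint. Hence the $\psi_j$ have at least $q-1$ times as many switches as the layer.

Layer $t$ goes from state 0 to state 1, so it has a switch. It follows that layer 0 has at least $2^t$ switches, and so has the pair $\varphi_0,\varphi_1$.

(b) Suppose that the $\psi_j$ hold in cyclic order at moments $\tau_0<\dots<\tau_{(q-1)M}$. For $a=1,\dots,M$, each condition holds at exactly one moment of the block $\tau_{(q-1)(a-1)},\dots,\tau_{(q-1)a}$. At the moment where $\psi_j$ holds, raise $B_{a,j}$ and lower $B_{a-1,j+1}$. Both flips are improving. At a moment shared by two blocks, finish the earlier block first.

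Block $a$ takes the layer from state $a-1$ to state $a$, so the layer passes through the states $0,1,\dots,M$ modulo 3. The old flips remain improving, since no new attribute is a parent of an old one. Apply this to layers $0,\dots,t$ in turn, with $M=2^t,2^{t-1},\dots,1$. ■

*Proof of Proposition 3:* Let $D$ be an instance of Succinct 3SAT and let $\kappa=r+3\ell$. Write $z\in\{0,1\}^\kappa$ as $(c,u_1,u_2,u_3)$, where the $u_i$ are addresses. Let $\Psi(z,b_1,b_2,b_3)$ be the conjunction of two conditions:

- if $u_1=u_2=u_3$, then $b_1=b_2=b_3$;
- if $u_i=a_i(c)$ for all $i$, then $b_i=s_i(c)$ for some $i$.

Then $D$ is satisfiable if and only if there are functions $\alpha_1,\alpha_2,\alpha_3$ such that
$$\Psi\bigl(z,\alpha_1(u_1),\alpha_2(u_2),\alpha_3(u_3)\bigr)\quad\text{holds for all }z.\tag{$*$}$$
Indeed, the first condition makes the three functions equal, and the second makes them satisfy $D$. This is the usual encoding by dependency quantifiers, which go back to [14]. Construct a polynomial-size circuit for $\Psi$ made of binary AND and OR gates, with negations only at the inputs and with a gate as output.

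**Attributes with free tables.** The *clock* consists of $C_1,\dots,C_{\kappa+2}$, each having all the preceding ones as parents. We write $T$ for $C_{\kappa+2}$ and $z$ for the current value of $C_1,\dots,C_\kappa$. For $i=1,2,3$, an attribute $Y_i$ has as parents $T$ and the $\ell$ clock attributes holding $u_i$.

**Gates.** The following attributes are called *gates*. Their parents are the at most three attributes mentioned in their rules.

- For all $i,b$, the attribute $F_{i,b}$ prefers 1 exactly when $T=1$ and $Y_i=1-b$.
- For all $i,b$, the attribute $L_{i,b}$ prefers 1 exactly when $T=1$, $F_{i,b}=1$ and $Y_i=b$.
- Each AND (OR) gate of the circuit has an attribute that prefers 1 exactly when $T=1$ and both (at least one) of its inputs are true. A literal on $z$ is read from the clock, and the literal "$b_i=b$" is read as $L_{i,b}=1$.

**Monitors.** Each gate $g$ has its own monitor of height $\kappa+1$, for the conditions
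$$\varphi_0:\ T=0\text{ and }g=0,\qquad\qquad\varphi_1:\ T=1.$$
For the output gate, $\varphi_1$ also requires $g=1$.

The graph is acyclic. Gates and monitor attributes have at most nine parents, so we can fix their tables by polynomially many swaps. There is one more example, $x\succ y$. In $y$ all monitors are initial and everything else is 0. In $x$ all monitors are final, $C_1=1$, and everything else is 0. We show that the examples are implicatively compatible if and only if $D$ is satisfiable.

(⇒) Take a net implying the examples, and an improving sequence from $y$ to $x$. Let $\alpha_i(u)$ be the value that $Y_i$ prefers when $u_i=u$ and $T=1$.

By Observation 1(a), $z$ never returns to a value it has left. While $z$ is constant, $C_{\kappa+1}$ flips at most once and $T$ at most twice, by Observation 1(b). So $T$ flips at most $2^{\kappa+1}$ times. By Lemma 3(a) it flips at least that often. Therefore $z$ takes every value, and while it has that value $T$ is raised once and then lowered once. Call the interval in which $T=1$ the *window* of $z$.

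The sequence has $2^{\kappa+1}+1$ maximal intervals on which $T$ is constant. For each monitor, the $2^{\kappa+1}+1$ alternating moments given by Lemma 3(a) lie in distinct such intervals, hence one in each. It follows that every gate is 0 at some moment of each interval with $T=0$. It cannot be raised while $T=0$, so all gates are 0 when a window begins. It also follows that the output gate is 1 at some moment of each window.

Fix the window of $z$. Throughout it, $Y_i$ prefers $\alpha_i(u_i)$. If $L_{i,b}$ is raised in the window, then $Y_i=b$ at that moment, and $F_{i,b}$ was raised earlier in the window, when $Y_i=1-b$. Thus $Y_i$ flipped to $b$ inside the window, and $\alpha_i(u_i)=b$.

By induction along the circuit, every AND or OR gate raised in the window is true on the input $(z,\alpha_1(u_1),\alpha_2(u_2),\alpha_3(u_3))$. This applies to the output gate, so $(*)$ holds.

(⇐) Let $\alpha$ satisfy $D$. Let $C_j$ prefer $1\oplus C_1\oplus\dots\oplus C_{j-1}$. Let $Y_i$ prefer $\alpha(u_i)$ if $T=1$, and $1-\alpha(u_i)$ if $T=0$.

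The clock follows a Gray code, a classical source of long plans with unary operators [15]. Let $\gamma_0$ be the empty sequence. Obtain $\gamma_j$ by inserting a flip of $C_j$ at the start of $\gamma_{j-1}$ and after each of its flips. Started from the zero assignment, $\gamma_j$ is improving, since every flip of $\gamma_{j-1}$ reverses the preference of $C_j$.

In $\gamma_{\kappa+2}$ the attribute $C_j$ flips $2^{j-1}$ times, so only $C_1$ ends at 1. The last flip lowers $T$. Since $T$ flips $2^{\kappa+1}$ times, $z$ is constant in each window, as above.

For each window, insert the following improving flips.

1. Just before $T$ is raised, give each $Y_i$ the value $1-\alpha(u_i)$, if it does not already have it.
2. Just after $T$ is raised, for each $i$ and $b=\alpha(u_i)$, raise $F_{i,b}$, flip $Y_i$ to $b$, and raise $L_{i,b}$. Then raise the true gates of the circuit in topological order. They include the output gate.
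3. Just after $T$ is lowered, lower all gates that are 1.

After the last window, each $Y_i$ prefers the opposite of its value, so we can lower it if it is 1. The two conditions of every monitor now alternate $2^{\kappa+1}$ times. Applying Lemma 3(b) to each monitor gives $y\leadsto x$. ■

## 5 Learning the structure together with the tables

It remains to treat implicative compatibility in lines 4 and 5 of Theorem 1. The monitors above work because their attributes see only a few others. When a table may depend on all preceding attributes, long sequences can no longer be forced.

**Proposition 4.** *Suppose that $m$ examples are implied by a net respecting the order $X_1,\dots,X_n$. Then they are implied by a net respecting this order in which each of them has an improving sequence of at most $2m+n$ flips.*

*Proof:* Index the entries for $X_i$ by prefixes of length $i-1$. For each example $e$, fix an improving sequence $\pi_e$ that witnesses it in the given net. Let $S_j(e)$ be the set of prefixes of length $j$ of the outcomes in $\pi_e$. For a set $\mathcal B$ of examples, let $S_j(\mathcal B)=\bigcup_{e\in\mathcal B}S_j(e)$. By Observation 1(a), $\pi_e$ has exactly $|S_j(e)|-1$ flips of $X_1,\dots,X_j$.

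Put $\mathcal A_{-1}=\mathcal E$. For $j=0,\dots,n$, choose $\mathcal A_j\subseteq\mathcal A_{j-1}$ maximizing $|\mathcal A_j|-|S_j(\mathcal A_j)|$. Comparison with the empty set gives
$$|S_j(\mathcal A_j)|\le|\mathcal A_j|\le m.$$
For every $\mathcal B\subseteq\mathcal A_{j-1}\setminus\mathcal A_j$, comparison with $\mathcal A_j\cup\mathcal B$ gives
$$|S_j(\mathcal B)\setminus S_j(\mathcal A_j)|\ge|\mathcal B|.$$
By Hall's marriage theorem, the examples $e\in\mathcal A_{j-1}\setminus\mathcal A_j$ can be given pairwise distinct prefixes $p_e\in S_j(e)\setminus S_j(\mathcal A_j)$. We say that these examples *leave at level $j$*.

We now define new sequences. An example in $\mathcal A_n$ keeps $\pi_e$, which has fewer than $m$ flips. An example leaving at level $j$ keeps only the flips of $X_1,\dots,X_j$. When its prefix is $p_e$, it also flips, once each, the later attributes on which its two outcomes differ. We call these flips *new* and all others *kept*.

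The resulting sequence has the right endpoints and at most $n$ new flips. It has no kept flip if $j=0$. Otherwise it has fewer than $2m$, because $|S_j(e)|\le2|S_{j-1}(\mathcal A_{j-1})|\le2m$.

It suffices to check that no two flips require opposite values of one entry. Kept flips agree with the given net. Consider a new flip of an example $e$ leaving at level $j$. It concerns an attribute after $X_j$, at an entry whose index extends $p_e$. No other flip of $e$ concerns that attribute. For another example $e'$ there are three cases.

- If $e'\in\mathcal A_j$, it keeps all its flips of $X_1,\dots,X_j$. Its prefixes of length $j$ therefore lie in $S_j(\mathcal A_j)$ and differ from $p_e$.
- If $e'$ leaves at level $j$, its kept flips concern $X_1,\dots,X_j$. Its new flips occur under the prefix $p_{e'}\ne p_e$.
- If $e'$ leaves at a level $j'<j$, its kept flips concern $X_1,\dots,X_{j'}$. Its new flips occur under $p_{e'}\notin S_{j'}(\mathcal A_{j'})$. Since $e\in\mathcal A_{j'}$, the prefix $p_e$ does not extend $p_{e'}$.

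So the entry of a new flip is used by no other flip. Set the used entries as required and the others arbitrarily. ■

The upper bound below follows from Proposition 4. Hardness is in the spirit of [4]; we include a short proof for the exact problems considered here.

**Corollary 3.** *Deciding whether a set of examples is implied by some net respecting a given order is NP-complete. So is deciding whether it is implied by some acyclic net.*

*Proof:* For membership, guess the order if it is not given. Then guess sequences of at most $2m+n$ flips, and check that no two flips require opposite values of one entry.

For hardness, by Lemma 2 we may assume that the order is given. Take a 3CNF formula in which no clause contains a variable twice. Create a *base* attribute for each variable and each clause, followed by a last attribute $Y$. For every set $S$ of at most five base attributes and every $X\in S$, include the swap $S\succ S\setminus\{X\}$.

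The preferences of base attributes do not depend on $Y$. So none of them can be lowered when at most five are 1, and any of them can be raised when at most four are 1. In particular, a sequence that ends with at most four base attributes at 1 never has five at 1, and never lowers one.

Let $f(S)$ be the value that $Y$ prefers at the set $S$ of base attributes. Add the following examples.

- For each clause $C$, with set of variables $V_C$, add $\{C,Y\}\cup V_C\succ\{C\}$. Fix $f(\{C\}\cup U)=0$ by swaps, for all $U\subseteq V_C$ with $|U|\ne1$.
- For each variable $v$ occurring positively in $C$ and negatively in $C'$, add $\{v,C,C'\}\succ\{v,Y\}$. Fix $f(\{v\})=f(\{v,C,C'\})=1$ by swaps.

The swaps do not conflict, and they leave the entries $f(\{C,v\})$ free. An example of the first kind is implied exactly when $f(\{C,v\})=1$ for some $v\in V_C$. One of the second kind is implied exactly when $f(\{C,v\})=0$ or $f(\{C',v\})=0$.

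A suitable $f$ therefore exists exactly when one can select a literal in each clause without selecting two opposite literals, that is, when the formula is satisfiable. ■

Propositions 1 and 3 and Corollaries 2 and 3 together prove Theorem 1.

## 6 Conclusion

A single level of dependences takes weak compatibility from NP-complete to NEXP-complete. Strong compatibility is equally hard, and letting the learner choose the acyclic graph makes neither problem easier. Implicative compatibility behaves differently. It is NEXP-complete for a given graph, which can force exponentially long sequences, but NP-complete when the graph is free, since short sequences then suffice.

We have considered binary attributes with complete tables, and we have not classified graphs of bounded indegree and unbounded depth. For these, all three problems are in PSPACE, because the tables can be enumerated and reachability tested in polynomial space. Attributes with many parents are therefore necessary for our NEXP lower bounds, unless PSPACE = NEXP.
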